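# A short convergence proof for regularized Gaussian belief propagation

Claude

*Autonomous unpublished manuscript*

**Abstract** Slow Gaussian belief propagation (sGaBP) is a regularized message-passing scheme due to Kamper, du Preez, Steel and Wagner. Their main result is that, for any positive definite precision matrix, enough regularization makes sGaBP converge to the exact marginal means. It rests on an asymptotic expansion of all the eigenvalues of the linear-update matrix. In this article, we derive the convergence, the exactness and the full expansion from two elementary identities, which show that sGaBP is a proximal point iteration with a self-correcting error. Convergence follows from one descent inequality and needs no spectral analysis. The shorter proof also gives more. It applies while the precision components are still changing, and it shows that any regularization above three times the zero-diagonal spectral radius is sufficient.

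**Keywords** Belief propagation · Gaussian distributions · Regularization · Convergence · Proximal point method

## 1 Introduction

Gaussian belief propagation (GaBP) approximates the marginals of a density proportional to $\exp(-f(\mathbf x))$, where

$$f(\mathbf x)=\tfrac12\mathbf x'\mathbf S\mathbf x-\mathbf b'\mathbf x$$

and the precision matrix $\mathbf S:p\times p$ is symmetric and positive definite. On a graph with loops, the messages may diverge. Kamper et al. (2018) counter this by penalizing each node, with weight $\lambda$, for moving away from its previous posterior mean. They call the resulting algorithm sGaBP and show that it converges to the exact means $\mathbf S^{-1}\mathbf b$ when $\lambda$ is large enough.

We give a simpler proof, based on a change of variables. We replace the mean component of each message by the difference between the slope of the message and the slope of the pairwise term it represents. In these variables, the means and mean components obey two short equations. Bounding their terms gives convergence, expanding them in $1/\lambda$ gives the eigenvalues, and evaluating them at a fixed point gives exactness. Beyond elementary linear algebra we use only Gershgorin's disc theorem, and only for the eigenvalues.

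## 2 Literature review

Weiss and Freeman (2001) proved that the means of ordinary GaBP are exact at convergence and that diagonal dominance ensures convergence. Malioutov et al. (2006) weakened this condition to walk-summability. Johnson et al. (2009) handled all positive definite matrices by using GaBP as the inner loop of a proximal point iteration (see Rockafellar 1976).

The closest work is Kamper et al. (2018), whose analysis of sGaBP has three parts:

1. The precision components of the messages converge for large $\lambda$.
2. With these components held at their limits, the remaining updates are affine. The eigenvalues of the linear part are expanded in $1/\lambda$, which gives convergence for large $\lambda$ (their Theorem 2).
3. The posterior means are exact at convergence (their Theorem 3).

Most of the work lies in the second part. It uses analytic dependence of the limiting precisions on $1/\lambda$, two lemmas that localize the spectrum, two Schur complements and an entrywise evaluation of matrix products. None of these steps is needed below. Kamper et al. (2020) extend convergence under sufficient regularization to nodes containing several variables.

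Several of our ingredients have precedents:

- Monotonicity of the precision components is a standard argument (Ruozzi and Tatikonda 2013; Kamper et al. 2018).
- The difference of slopes appears in Moallemi and Van Roy (2007, Theorem 1 and Lemma 2). They evaluate it at the exact optimum, for unregularized message passing under scaled diagonal dominance. We evaluate it at the current means.
- Adding a quadratic memory term to the objective is a familiar way to prove descent for inertial or delayed methods (Ochs et al. 2014). Ding et al. (2026) use it for a different message-passing scheme.
- The substitution in the proof of Theorem 2 is a first-order decoupling of slow and fast variables, as in Kokotović et al. (1986).

To our knowledge, the identities of Lemma 2 and the explicit range in Theorem 1 are new.

## 3 Slow Gaussian belief propagation message updates

As in Kamper et al. (2018), $\mathbf S$ is scaled to have unit diagonal. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. Fix $\rho>0$ with $\|\mathbf S-\mathbf I\|\le\rho$. Unless $\mathbf S=\mathbf I$, we may take $\rho=\|\mathbf S-\mathbf I\|$, which those authors call the zero-diagonal spectral radius. Every column of $\mathbf S-\mathbf I$ has norm at most $\rho$, so

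$$\sum_{i\ne j}S_{ij}^2\le\rho^2\qquad\text{for every }j.\tag{1}$$

For $i\neq j$, the message from node $i$ to node $j$ is the function $-\frac12Q_{ij}x_j^2+V_{ij}x_j$. We call $Q_{ij}$ its precision component and $V_{ij}$ its mean component.

**Algorithm 1** Synchronous sGaBP.

Start from $Q_{ij}^{(0)}=V_{ij}^{(0)}=0$ and $\boldsymbol\mu^{(-1)}=\mathbf 0$. For $n=0,1,2,\dots$ compute

$$d_i^{(n)}=\lambda+1+\sum_{k\ne i}Q_{ki}^{(n)},\qquad c_{ij}^{(n)}=\frac{S_{ji}}{d_i^{(n)}-Q_{ji}^{(n)}},\tag{2}$$

and obtain the posterior means and the new messages from

$$d_i^{(n)}\mu_i^{(n)}=\lambda\mu_i^{(n-1)}+b_i+\sum_{k\ne i}V_{ki}^{(n)},\tag{3}$$

$$Q_{ij}^{(n+1)}=-c_{ij}^{(n)}S_{ij},\tag{4}$$

$$V_{ij}^{(n+1)}=c_{ij}^{(n)}\big(V_{ji}^{(n)}-d_i^{(n)}\mu_i^{(n)}\big).\tag{5}$$

This is Algorithm 1 of Kamper et al. (2018), with $d_i$ written for their $\lambda+q_i$ and with (3) substituted into the update of $V_{ij}$. Messages between unlinked nodes ($S_{ij}=0$) vanish, so it is harmless to include all ordered pairs.

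As in that article, convergence means that the messages and means tend to a solution of the stationary form of (2)–(5). In particular, the denominators $d_i$ and $d_i-Q_{ji}$ are nonzero in the limit.

From now on we usually omit the superscript $(n)$ and write $+$ for the superscript $(n+1)$.

## 4 Convergence analysis

We first bound the precision components, then treat the mean components, and finally consider the converged posteriors. All proofs are given in Appendix 1.

### 4.1 The precision components

These components evolve independently of the means. We need to know that they converge and that they keep the denominators close to $\lambda$.

**Lemma 1** *If $\lambda>3\rho$, the precision components converge to a fixed point of (4). At every stage, and in the limit,*

$$2\rho\le\lambda-\tfrac12\rho\le d_i\le d_i-Q_{ji}\le\lambda+1.\tag{6}$$

### 4.2 The mean components

At $x_j=\mu_j$, the message from $i$ to $j$ has slope $V_{ij}-Q_{ij}\mu_j$, while the pairwise term $-x_jS_{ji}\mu_i$ has slope $-S_{ji}\mu_i$. We call their difference,

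$$e_{ij}=V_{ij}-Q_{ij}\mu_j+S_{ji}\mu_i,\tag{7}$$

the discrepancy of the message, and collect the discrepancies in a vector $\mathbf e$. We also put $\boldsymbol\Delta=\boldsymbol\mu^+-\boldsymbol\mu$. For $\mathbf x$ indexed by nodes and $\mathbf y$ indexed by ordered pairs, define

$$(\mathbf H\mathbf x)_{ij}=S_{ji}x_i,\qquad(\mathbf G\mathbf y)_j=\sum_{i\ne j}y_{ij},\qquad(\mathbf C\mathbf y)_{ij}=c_{ij}y_{ji}.$$

**Lemma 2** *For any $\lambda$ and any starting values for which (2)–(5) are defined,*

$$\lambda\boldsymbol\Delta+\mathbf S\boldsymbol\mu^+-\mathbf b=\mathbf G\mathbf e^+,\tag{8}$$

$$\mathbf e^+=\mathbf H\boldsymbol\Delta+\mathbf C(\mathbf e+\mathbf H\boldsymbol\Delta).\tag{9}$$

*If (6) holds, then also*

$$\max\{\|\mathbf e^+\|,\|\mathbf G\mathbf e^+\|\}\le\tfrac12\big(3\rho\|\boldsymbol\Delta\|+\|\mathbf e\|\big).\tag{10}$$

With zero on its right-hand side, (8) would say that $\boldsymbol\mu^+$ minimizes $f(\mathbf x)+\frac\lambda2\|\mathbf x-\boldsymbol\mu\|^2$. Thus sGaBP takes proximal steps with an error. By (10), each round at least halves the old discrepancy and adds an amount proportional to the step. For large $\lambda$, the decrease in $f$ outweighs this addition.

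**Theorem 1** *If $\lambda>3\rho$, then sGaBP converges for every $\mathbf b$, and $\boldsymbol\mu^{(n)}\to\mathbf S^{-1}\mathbf b$.*

The same identities determine the spectrum. Hold the precision components at their limits. Then (3) and (5) define an affine map

$$(\mathbf V^{(n)},\boldsymbol\mu^{(n-1)})\mapsto(\mathbf V^{(n+1)},\boldsymbol\mu^{(n)}),$$

whose linear part is the linear-update matrix $\mathbf L:p^2\times p^2$. The row of $\mathbf L$ belonging to an unlinked pair is zero. The corresponding column, which Kamper et al. (2018) set to zero, therefore has no effect on the characteristic polynomial.

**Theorem 2** (Kamper et al. 2018, Theorem 2) *Let $\sigma_1,\dots,\sigma_p$ be the eigenvalues of $\mathbf S$. As $\lambda\to\infty$, the eigenvalues of $\mathbf L$, counted with multiplicity, are*

$$1-\frac{\sigma_i}{\lambda}+\mathcal O(\lambda^{-2})\quad(1\le i\le p),\qquad\pm\frac{S_{ij}}{\lambda}+\mathcal O(\lambda^{-2})\quad(1\le i<j\le p).$$

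In particular, the spectral radius of $\mathbf L$ is $1-\min_i\sigma_i/\lambda+\mathcal O(\lambda^{-2})$, which is below one for large $\lambda$.

### 4.3 The converged posteriors

Theorem 1 identifies the limit when $\lambda>3\rho$. The algorithm can also converge for smaller values of $\lambda$, including negative ones, and Lemma 2 covers these cases too.

**Theorem 3** (Kamper et al. 2018, Theorem 3) *For every real $\lambda$ at which sGaBP converges, the limiting means satisfy $\mathbf S\boldsymbol\mu=\mathbf b$.*

## 5 Concluding remarks and further research

Convergence, exactness and the eigenvalue expansion all follow from (8) and (9). Kamper et al. (2018) ask for ranges of $\lambda$ that guarantee convergence, and Theorem 1 supplies one. It depends on $\mathbf S$ only through $\|\mathbf S-\mathbf I\|$, and so does not deteriorate as $\mathbf S$ approaches singularity. Appendix 2 shows that the same proof covers nodes of arbitrary size.

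We have not optimized the constant 3, and the range need not contain the fastest choice of $\lambda$. For the diabetes data, Kamper et al. (2018) report $\rho\approx3.02$ and fastest synchronous convergence at $\lambda=1.29$. The best constant, the selection of $\lambda$ and the treatment of asynchronous updates are left for further research.

## Appendix 1: Proofs

### Proof of Lemma 1

Let $B$ be the box defined by $-S_{ij}^2/(2\rho)\le Q_{ij}\le0$ for all $i\ne j$. On $B$, (1) gives $\sum_{k\neq i}Q_{ki}\ge-\rho/2$, and (6) follows. Hence the update

$$Q_{ij}^+=\frac{-S_{ij}^2}{\lambda+1+\sum_{k\ne i,j}Q_{ki}}$$

has denominator at least $2\rho$ and maps $B$ into itself. On $B$ it is continuous and nondecreasing in every coordinate. Since $\mathbf Q^{(1)}\le\mathbf 0=\mathbf Q^{(0)}$ entrywise, induction gives $\mathbf Q^{(n+1)}\le\mathbf Q^{(n)}$. The sequence therefore converges to a fixed point in $B$. □

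### Proof of Lemma 2

Sum (7) at stage $n+1$ over $i\ne j$. By (2) and (3),

$$(\mathbf G\mathbf e^+)_j=(d_j^+\mu_j^+-\lambda\mu_j-b_j)-(d_j^+-\lambda-1)\mu_j^++\sum_{i\ne j}S_{ji}\mu_i^+=\lambda\Delta_j+(\mathbf S\boldsymbol\mu^+)_j-b_j.$$

This is (8). Next, substitute $V_{ji}=e_{ji}+Q_{ji}\mu_i-S_{ij}\mu_j$ into (5) and use $c_{ij}(d_i-Q_{ji})=S_{ji}$:

$$V_{ij}^+=c_{ij}(e_{ji}-S_{ij}\mu_j)-S_{ji}\mu_i.$$

By (7) and (4),

$$e_{ij}^+=V_{ij}^++c_{ij}S_{ij}\mu_j^++S_{ji}\mu_i^+=S_{ji}\Delta_i+c_{ij}(e_{ji}+S_{ij}\Delta_j),$$

which is (9).

For (10), note that $\|\mathbf H\|\le\rho$ by (1), and that $\|\mathbf G\mathbf H\|=\|\mathbf S-\mathbf I\|\le\rho$. By (1) and (6), $\sum_{i\ne j}c_{ij}^2\le\frac14$ for every $j$. This gives $\|\mathbf C\|\le\frac12$. It also gives $\|\mathbf G\mathbf C\|\le\frac12$, because the Cauchy–Schwarz inequality yields $(\mathbf G\mathbf C\mathbf y)_j^2\le\frac14\sum_{i\ne j}y_{ji}^2$. By (9), both $\|\mathbf e^+\|$ and $\|\mathbf G\mathbf e^+\|$ are therefore at most $\rho\|\boldsymbol\Delta\|+\frac12(\|\mathbf e\|+\rho\|\boldsymbol\Delta\|)$. □

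### Proof of Theorem 1

Put

$$\Phi=f(\boldsymbol\mu)+\frac{\|\mathbf e\|^2}{6\rho},\qquad u=3\rho\|\boldsymbol\Delta\|,\qquad v=\|\mathbf e\|.$$

Convexity of $f$ and (8) give

$$f(\boldsymbol\mu^+)-f(\boldsymbol\mu)\le\boldsymbol\Delta'(\mathbf S\boldsymbol\mu^+-\mathbf b)=-\lambda\|\boldsymbol\Delta\|^2+\boldsymbol\Delta'\mathbf G\mathbf e^+.$$

By Lemma 1, (10) holds at every stage. Hence

$$\begin{aligned}\Phi^+-\Phi&\le-\lambda\|\boldsymbol\Delta\|^2+\frac1{6\rho}\Big[u(u+v)+\tfrac14(u+v)^2-v^2\Big]\\&=-(\lambda-3\rho)\|\boldsymbol\Delta\|^2-\frac{(u-v)^2}{8\rho},\end{aligned}$$

since the bracket equals $2u^2-\frac34(u-v)^2$.

Thus $\Phi$ is nonincreasing. It is bounded below because $\mathbf S$ is positive definite, so $\Phi^+-\Phi\to0$. It follows that $\boldsymbol\Delta\to\mathbf 0$ and $u-v\to0$, and hence $\mathbf e\to\mathbf 0$. Now (8) gives $\boldsymbol\mu^{(n)}\to\mathbf S^{-1}\mathbf b$. The $Q_{ij}$ converge by Lemma 1, so the $V_{ij}$ converge by (7). By (6), we may pass to the limit in (2)–(5). □

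### Proof of Theorem 2

Let $\lambda>3\rho$ and $\delta=1/\lambda$. Take $\mathbf b=\mathbf 0$ and hold the precision components at their limits. These form a fixed point of (4), so Lemma 2 applies. Put

$$\mathbf w=\mathbf e+\delta\mathbf H\mathbf S\boldsymbol\mu.$$

Since $\lambda$ and the $d_i$ are nonzero, (3) and (7) show that each of the substitutions

$$(\mathbf V^{(n)},\boldsymbol\mu^{(n-1)})\mapsto(\boldsymbol\mu,\mathbf V)\mapsto(\boldsymbol\mu,\mathbf e)\mapsto(\boldsymbol\mu,\mathbf w)$$

is linear, invertible and independent of $n$. Hence $\mathbf L$ is similar to the matrix $\mathbf M$ of the map $(\boldsymbol\mu,\mathbf w)\mapsto(\boldsymbol\mu^+,\mathbf w^+)$.

To compute $\mathbf M$, let $(\boldsymbol\mu,\mathbf w)$ be any unit vector. All implied constants below depend only on $\mathbf S$ and $\rho$. We have $\mathbf e=\mathcal O(1)$, so (8) and (10) give

$$\lambda\|\boldsymbol\Delta\|\le\|(\lambda\mathbf I+\mathbf S)\boldsymbol\Delta\|=\|\mathbf G\mathbf e^+-\mathbf S\boldsymbol\mu\|\le\tfrac12\lambda\|\boldsymbol\Delta\|+\mathcal O(1).$$

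Thus $\boldsymbol\Delta=\mathcal O(\delta)$. By (6), $\mathbf C=\delta\mathbf J+\mathcal O(\delta^2)$, where $(\mathbf J\mathbf y)_{ij}=S_{ji}y_{ji}$. Equations (9) and (8) now give, in turn,

$$\mathbf e^+=\mathbf H\boldsymbol\Delta+\delta\mathbf J\mathbf e+\mathcal O(\delta^2)=\mathcal O(\delta),\qquad\boldsymbol\Delta+\delta\mathbf S\boldsymbol\mu^+=\delta\mathbf G\mathbf e^+=\mathcal O(\delta^2).$$

Since $\boldsymbol\mu^+-\boldsymbol\mu$ and $\mathbf w-\mathbf e$ are both $\mathcal O(\delta)$, we obtain

$$\begin{aligned}\boldsymbol\mu^+&=(\mathbf I-\delta\mathbf S)\boldsymbol\mu+\mathcal O(\delta^2),\\ \mathbf w^+&=\mathbf H(\boldsymbol\Delta+\delta\mathbf S\boldsymbol\mu^+)+\delta\mathbf J\mathbf e+\mathcal O(\delta^2)=\delta\mathbf J\mathbf w+\mathcal O(\delta^2).\end{aligned}$$

In matrix form,

$$\mathbf M=\begin{bmatrix}\mathbf I-\delta\mathbf S&\mathbf 0\\\mathbf 0&\delta\mathbf J\end{bmatrix}+\mathcal O(\delta^2),\qquad\mathbf J=\bigoplus_{i<j}\begin{bmatrix}0&S_{ij}\\S_{ij}&0\end{bmatrix}.$$

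The leading term is symmetric. An orthogonal change of basis therefore turns $\mathbf M$ into $\operatorname{diag}(a_1,\dots,a_{p^2})+\mathbf F$, where the $a_k$ are the numbers $1-\delta\sigma_i$ and $\pm\delta S_{ij}$, and the largest absolute row sum of $\mathbf F$ is $r=\mathcal O(\delta^2)$.

By Gershgorin's theorem (Horn and Johnson 2013, Theorem 6.1.1), the eigenvalues lie in the union of the discs $|z-a_k|\le r$, and a connected component made up of $m$ discs contains exactly $m$ eigenvalues, counted with multiplicity. Each component has diameter at most $2p^2r=\mathcal O(\delta^2)$. Matching eigenvalues to centres within each component proves the theorem. □

### Proof of Theorem 3

At a stationary solution $\boldsymbol\Delta=\mathbf 0$, so (9) gives $e_{ij}=c_{ij}e_{ji}=c_{ij}c_{ji}e_{ij}$. By (2) and (4),

$$1-c_{ij}c_{ji}=1+\frac{Q_{ji}}{d_i-Q_{ji}}=\frac{d_i}{d_i-Q_{ji}}\ne0.$$

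Hence $\mathbf e=\mathbf 0$, and (8) reads $\mathbf S\boldsymbol\mu=\mathbf b$. □

## Appendix 2: Nodes of arbitrary size

This extension is not used above. Partition a symmetric positive definite $\mathbf S$ into blocks $S_{ij}$, and let $\rho>0$ bound the norm of $\mathbf S$ with its diagonal blocks set to zero. Replace (2) by

$$d_i=\lambda\mathbf I+S_{ii}+\sum_{k\ne i}Q_{ki},\qquad c_{ij}=S_{ji}(d_i-Q_{ji})^{-1},$$

and keep (3)–(5) and (7) as written. Theorem 1 then holds unchanged.

To see this, use the positive semidefinite order $\preceq$. Inequality (1) becomes $\sum_{i\ne j}S_{ji}S_{ij}\preceq\rho^2\mathbf I$. In Lemma 1, take $B$ to be the set of symmetric blocks with $-S_{ji}S_{ij}/(2\rho)\preceq Q_{ij}\preceq\mathbf 0$. On $B$ we have $2\rho\mathbf I\preceq d_i\preceq d_i-Q_{ji}$. Inversion reverses the order of positive definite matrices, so the update again maps $B$ monotonically into itself, and the precision components converge.

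The derivations of (8) and (9) never interchange factors, and remain valid with $S_{jj}$ in place of $1$. The bounds $\|\mathbf H\|,\|\mathbf G\mathbf H\|\le\rho$ hold as before. The bounds $\|\mathbf C\|,\|\mathbf G\mathbf C\|\le\frac12$ follow from

$$\sum_{i\ne j}c_{ij}c_{ij}'=\sum_{i\ne j}S_{ji}(d_i-Q_{ji})^{-2}S_{ij}\preceq\tfrac14\mathbf I.$$

Thus (10) holds, and the proof of Theorem 1 applies word for word.
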